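# Consensus over evolutionary graphs: a short proof by truncation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the average consensus theorem of Smyrnakis, Freris and Tembine, in which the links of a connected graph are switched at random with state-dependent probabilities. We work in their continuous-time model, where links are redrawn at every instant and expectation is assumed to commute with time integration. For a deterministic initial state in $[0,1]^n$, we show that the squared disagreement almost surely never exceeds its initial value times $\exp(-\lambda_2t)$, where $\lambda_2$ is the algebraic connectivity. Almost sure convergence, mean square convergence and the exponential rate all follow from this one inequality. The proof applies an elementary truncation lemma twice and uses no martingale theory. It covers arbitrary real initial values, with a rate that depends on the smallest one.

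*Index Terms:* Consensus, Evolutionary Graphs, Random Networks, Comparison Principle.

## I. Introduction

*Evolutionary graphs* describe populations whose interactions are governed by a game [2]. In the version studied by Smyrnakis, Freris and Tembine [1], agents play a prisoner's dilemma with continuous actions [3]. A link is more likely to be present when it is more profitable to its two endpoints.

*Consensus* protocols drive the agents to a common value through exchanges along links [4]. For independently drawn graphs in discrete or sampled time, convergence rates follow from the expected decrease of the squared disagreement [5], [6], [7]. State-dependent interactions are covered by the theorems of Hendrickx and Tsitsiklis [8] in continuous time and of Touri and Langbort [9] in discrete time. These give convergence under balance conditions, but no rate.

The main theorem of [1] states that, on a connected graph of feasible links and from any initial state in $[0,1]^n$, the agents reach average consensus almost surely (a.s.) and in mean square (m.s.). It also states that the m.s. rate is at least the algebraic connectivity. The proof in [1], the only one we know, first establishes forward invariance by a boundary argument. It then shows that the squared disagreement is a supermartingale and obtains the rate from a Gronwall-type inequality. Finally, it gets a.s. convergence from the supermartingale convergence theorem and Fatou's lemma.

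In this paper, we replace these steps by one observation: the expected squared *overshoot* of a path above a barrier starts at zero, so if it cannot increase, the barrier is never crossed. With a constant barrier, this gives the invariance we need. With an exponential barrier, it gives the theorem, in a stronger pathwise form. No filtration is needed, and the two modes of convergence need no separate arguments.

*Truncation* by the positive part is a classical device. It is Stampacchia's method for maximum principles [10], and it underlies comparison theorems for stochastic differential equations [11]. The decrease of convex functions along symmetric consensus dynamics, which is behind Proposition 1, is also known [12]. From [1] we keep the quadratic disagreement and the lower bound on the link probabilities. Our contribution is to truncate the disagreement itself against its target decay curve.

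Like [1], we assume that the state equation holds and that Fubini's theorem applies. For links redrawn at every instant this is an idealization, and the pathwise bound depends on it. We therefore also treat a finite step size, where the same rate appears in mean square as the step tends to zero.

Sec. II contains the lemma, Sec. III the model, and Sec. IV the proof of the theorem. Sec. V, on which the proof does not depend, discusses sharpness, the idealization and finite steps. Sec. VI concludes.

## II. Preliminaries

Vectors are set in boldface, $\mathbf 1$ is the all-one vector, and $\|\cdot\|$ is the Euclidean norm. Inequalities between vectors and the positive part $\mathbf u^+=\max(\mathbf u,\mathbf 0)$ are taken entrywise. A process is *measurable* if it is jointly measurable in time and in the sample point. Measurability in a Fubini extension is also allowed (cf. Sec. V-B).

### A. Graph theory

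Let $\mathcal G'=(\mathcal V,\mathcal E')$ be a simple undirected graph on $n\ge2$ nodes. Sums over $ij$ run over $\mathcal E'$, with each edge counted once. The *Laplacian* with edge weights $\chi_{ij}\ge0$ is the symmetric matrix $\mathsf L$ defined by

$$\mathbf u^\top\mathsf L\mathbf v=\sum_{ij}\chi_{ij}(u_i-u_j)(v_i-v_j).\tag{1}$$

In particular, $\mathsf L\mathbf 1=\mathbf 0$ and $\mathsf L$ is positive semidefinite. The *algebraic connectivity* $\lambda_2=\lambda_2(\mathcal G')$ is the second smallest eigenvalue of the Laplacian with unit weights. It is positive when $\mathcal G'$ is connected, and its variational characterization gives

$$\lambda_2\|\mathbf u\|^2\le\sum_{ij}(u_i-u_j)^2\qquad\text{for all }\mathbf u\perp\mathbf 1.\tag{2}$$

### B. Truncation

**Lemma 1 (Barrier).** *Let $\mathbf y_t=\mathbf y_0+\int_0^t\dot{\mathbf y}_s\,ds$, where $\mathbf y_0\le\mathbf 0$ is deterministic and $\dot{\mathbf y}$ is a measurable process, bounded by a constant on each finite time interval. If*

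$$\mathbb E\big[(\mathbf y_t^+)^\top\dot{\mathbf y}_t\big]\le0\qquad\text{for all }t>0,$$

*then a.s. $\mathbf y_t\le\mathbf 0$ for all $t\ge0$.*

*Proof.* The function $\|\mathbf u^+\|^2$ is continuously differentiable with gradient $2\mathbf u^+$, and it vanishes at $\mathbf y_0$. By the chain rule and Fubini's theorem,

$$\mathbb E\|\mathbf y_t^+\|^2=2\int_0^t\mathbb E\big[(\mathbf y_s^+)^\top\dot{\mathbf y}_s\big]\,ds\le0 .$$

So a.s. $\mathbf y_t\le\mathbf 0$ at all rational times, and hence at all times by continuity. ∎

## III. Problem formulation

The nodes of $\mathcal G'$ are the agents, and its edges are the links they may form.

**Assumption 1.** The graph $\mathcal G'$ is connected.

At time $t$, link $ij$ has a random weight $\chi_{ij,t}\in[0,1]$, and $\mathsf L_t$ is the corresponding Laplacian. In [1], the weight is $1$ if the link is maintained or created, and $0$ otherwise.

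**Assumption 2.** The weights are measurable processes, the initial state $\mathbf x_0\in\mathbb R^n$ is deterministic, and the state obeys

$$\mathbf x_t=\mathbf x_0-\int_0^t\mathsf L_s\mathbf x_s\,ds .\tag{3}$$

This is equation (10) of [1], together with the regularity under which Fubini's theorem is applied there. Since $\frac{d}{dt}\|\mathbf x_t\|^2=-2\mathbf x_t^\top\mathsf L_t\mathbf x_t\le0$, both $\mathbf x_t$ and $\dot{\mathbf x}_t=-\mathsf L_t\mathbf x_t$ are bounded by constants. This gives the boundedness required in both uses of Lemma 1.

Let $m:=\min_i x_{i,0}$ be the smallest initial value.

**Proposition 1.** *Under Assumption 2, a.s. $\mathbf x_t\ge m\mathbf 1$ for all $t\ge0$.*

*Proof.* Put $\mathbf y_t=m\mathbf 1-\mathbf x_t$, so that $\mathbf y_0\le\mathbf 0$ and $\dot{\mathbf y}_t=-\mathsf L_t\mathbf y_t$. By (1),

$$(\mathbf y_t^+)^\top\dot{\mathbf y}_t=-\sum_{ij}\chi_{ij,t}\,(y_{i,t}^+-y_{j,t}^+)(y_{i,t}-y_{j,t})\le0,$$

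because $u\mapsto u^+$ is nondecreasing. Apply Lemma 1. ∎

### A. Evolutionary game

Fix constants $b>c>0$. An active link $ij$ pays $bx_j-cx_i$ to agent $i$, so it is worth $(b-c)(x_i+x_j)$ to its two endpoints together. Equations (6) and (7) of [1] assign the same probability to maintaining the link and to creating it, namely

$$w_{ij}(\mathbf x)=\tfrac12+\tfrac12\tanh\big((b-c)(x_i+x_j)\big).$$

We use only the following consequence of this rule.

**Assumption 3.** For every $ij\in\mathcal E'$ and $t>0$, a.s. $\mathbb E[\chi_{ij,t}\mid\mathbf x_t]\ge w_{ij}(\mathbf x_t)$.

**Remark 1.** In [1], link $ij$ is present with probability $w_{ij}(\mathbf x_t)$, given the current state and the past topology; this is equation (9) there. Averaging over the past gives Assumption 3 with equality. The initial topology and the independence of different links play no role below.

## IV. Convergence analysis

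Write $\mathrm{Ave}(\mathbf x_0)=\frac1n\mathbf 1^\top\mathbf x_0$, and define

$$\mathbf e_t:=\mathbf x_t-\mathrm{Ave}(\mathbf x_0)\mathbf 1,\qquad p:=\tfrac12+\tfrac12\tanh\big(2(b-c)m\big)\in(0,1).$$

**Theorem 1 (Pathwise average consensus).** *Under Assumptions 1–3, almost surely*

$$\|\mathbf e_t\|^2\le\exp(-2p\lambda_2t)\,\|\mathbf e_0\|^2\qquad\text{for all }t\ge0.\tag{4}$$

*Proof.* Put $r=2p\lambda_2$ and

$$y_t=\exp(rt)\|\mathbf e_t\|^2-\|\mathbf e_0\|^2 .$$

Then $y_0=0$, and we must show that $y_t\le0$. Since $\mathbf 1^\top\mathsf L_t=\mathbf 0^\top$, the average is conserved, so $\mathbf e_t\perp\mathbf 1$. By (1) and (2),

$$\begin{aligned}\dot y_t&=2\exp(rt)\big(p\lambda_2\|\mathbf e_t\|^2-\mathbf e_t^\top\mathsf L_t\mathbf e_t\big)\\&\le2\exp(rt)\sum_{ij}(p-\chi_{ij,t})(x_{i,t}-x_{j,t})^2 .\end{aligned}$$

Assumption 3 and Proposition 1 give $\mathbb E[\chi_{ij,t}\mid\mathbf x_t]\ge w_{ij}(\mathbf x_t)\ge p$. Hence $\mathbb E[\dot y_t\mid\mathbf x_t]\le0$. As $y_t^+$ is a nonnegative function of $\mathbf x_t$, we get $\mathbb E[y_t^+\dot y_t]\le0$. Apply Lemma 1. ∎

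The theorem of [1] is the following special case.

**Corollary 1 (Average consensus).** *Under Assumptions 1–3, for every $\mathbf x_0\in[0,1]^n$,*

$$\lim_{t\to\infty}\mathbf x_t=\mathrm{Ave}(\mathbf x_0)\mathbf 1\quad\text{a.s. and in m.s.},$$

*and $\mathbb E\|\mathbf e_t\|^2\le\exp(-\lambda_2t)\|\mathbf e_0\|^2$ for all $t\ge0$, with $\lambda_2>0$.*

*Proof.* Here $m\ge0$, so $2p\ge1$. Letting $t\to\infty$ in (4) gives a.s. convergence, and taking expectations in (4) gives the rest. ∎

**Remark 2.** The factor $y_t^+$ is what shortens the argument. Without it, the same computation bounds only $\mathbb E\|\mathbf e_t\|^2$, and a.s. convergence needs a further step. Inserting it costs nothing, because it is known once $\mathbf x_t$ is.

## V. Examples and discussion

### A. Two agents

Take a single link, so that $\lambda_2=2$. The sum $x_1+x_2$ is conserved, so $w_{12}$ is a constant $w$. If equality holds in Assumption 3, then $\frac{d}{dt}\mathbb E\|\mathbf e_t\|^2=-4w\,\mathbb E\|\mathbf e_t\|^2$, and the m.s. rate is exactly $2w\lambda_2$.

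For $\mathbf x_0=(m,m+\varepsilon)^\top$, this rate tends to $2p\lambda_2$ as $\varepsilon\downarrow0$. The exponent in (4) is therefore the best possible in terms of $p$ and $\lambda_2$. If $x_1+x_2<0$, the rate is below $\lambda_2$, so the rate in Corollary 1 does not extend to all real initial states.

### B. Redrawing links at every instant

A deterministic bound may be surprising when every link can be absent at any given time. The reason is that fluctuations redrawn at every instant cancel on every interval, as in the exact law of large numbers [14].

Indeed, in the model of [1], the variable $\xi_t=\chi_{ij,t}-w_{ij}(\mathbf x_t)$ has mean zero given the past. Hence $\mathbb E[\xi_s\xi_u]=0$ for $s\ne u$, and

$$\mathbb E\Big(\int_0^t\xi_s\,ds\Big)^2=\int_0^t\!\!\int_0^t\mathbb E[\xi_s\xi_u]\,ds\,du=0 .$$

On an ordinary product space, this forces $\xi=0$ almost everywhere, which is impossible when $\chi_{ij,t}\in\{0,1\}$ and $0<w_{ij}<1$. This is the familiar measurability obstruction for a continuum of independent variables [13]. It concerns the model, and so it applies equally to the proof in [1].

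The usual remedy is a *Fubini extension* [14], [15], in which Lebesgue measure and the product measure are extended so that iterated integrals still commute. Our proof holds unchanged in any such space. Besides Fubini's theorem, the only calculus it uses is the chain rule

$$\Phi(\mathbf y_t)-\Phi(\mathbf y_0)=\int_0^t\nabla\Phi(\mathbf y_s)^\top\dot{\mathbf y}_s\,ds$$

for continuously differentiable $\Phi$ and bounded $\dot{\mathbf y}$. This holds for any extension of Lebesgue measure: apply the mean value theorem on a fine partition of $[0,t]$ and use the uniform continuity of $s\mapsto\nabla\Phi(\mathbf y_s)$.

We do not construct the Bernoulli process in such a space. As in [1], the theorem concerns any process that satisfies its hypotheses. Assumptions 2 and 3 also have solutions on ordinary spaces, for instance the mean-field weights $\chi_{ij,t}=w_{ij}(\mathbf x_t)$.

### C. Finite step size

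No measurability issue arises if the links are redrawn only at multiples of a step $\Delta>0$. Consider

$$\mathbf x_{k+1}=h(\mathsf L_k)\,\mathbf x_k,\tag{5}$$

with either of two choices of $h$:

- $h(u)=1-\Delta u$ with $\Delta\le1/n$, which is the iteration simulated in [1];
- $h(u)=\exp(-\Delta u)$, which is (3) with the graph held fixed between draws.

A deterministic decay bound now fails for independent Bernoulli links, because the first $k$ graphs are all empty with positive probability. The rate survives in mean square, by the standard one-step computation of [5], [6].

**Proposition 2.** *Let Assumption 1 hold and let $\mathbf x_0$ be deterministic. Suppose that $\chi_{ij,k}\in[0,1]$ and $\mathbb E[\chi_{ij,k}\mid\mathbf x_k]\ge w_{ij}(\mathbf x_k)$ for all $ij\in\mathcal E'$ and $k\ge0$. Put $\kappa=(1-h(n)^2)/n$. Then the iteration (5) satisfies*

$$\mathbb E\Big[\sup_{l\ge k}\|\mathbf e_l\|^2\Big]\le(1-\kappa p\lambda_2)^k\|\mathbf e_0\|^2 ,$$

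*and it reaches average consensus a.s. and in m.s.*

*Proof.* The matrix $n\mathsf I-\mathsf L_k$ has nonnegative entries. Hence so does $h(\mathsf L_k)$, which equals either $(1-n\Delta)\mathsf I+\Delta(n\mathsf I-\mathsf L_k)$ or $\exp(-n\Delta)\exp(\Delta(n\mathsf I-\mathsf L_k))$. It is also symmetric and fixes $\mathbf 1$. Therefore $\mathbf e_k\perp\mathbf 1$ and $\mathbf x_k\ge m\mathbf 1$.

Comparison with the complete graph in (1) shows that $\lambda_2\le n$ and that the spectrum of $\mathsf L_k$ lies in $[0,n]$. On this interval, convexity of $h^2$ gives $h(u)^2\le1-\kappa u$. Thus

$$\|\mathbf e_{k+1}\|^2\le\|\mathbf e_k\|^2-\kappa\,\mathbf e_k^\top\mathsf L_k\mathbf e_k .$$

So $\|\mathbf e_k\|$ is nonincreasing, and the supremum is attained at $l=k$. By (1) and (2), $\mathbb E[\mathbf e_k^\top\mathsf L_k\mathbf e_k\mid\mathbf x_k]\ge p\lambda_2\|\mathbf e_k\|^2$. Since $0<\kappa p\lambda_2<1$, the bound follows by induction. The limit of $\|\mathbf e_k\|^2$ then has mean zero, so it vanishes a.s. ∎

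For both choices of $h$, $\kappa/\Delta\to2$ as $\Delta\to0$. With $k=\lfloor t/\Delta\rfloor$, the factor $(1-\kappa p\lambda_2)^k$ therefore tends to the factor $\exp(-2p\lambda_2t)$ in (4).

## VI. Conclusions and future work

Under the hypotheses of [1], average consensus over evolutionary graphs follows from two applications of one barrier lemma. The first keeps the link probabilities bounded below, and the second keeps the disagreement under an exponential curve. The symmetry of the weights enters both. A natural next question is whether a similar barrier exists for directed links, where the average need not be conserved.

## References

[1] M. Smyrnakis, N. M. Freris, and H. Tembine, "Consensus over evolutionary graphs," arXiv:1803.02564, 2018.

[2] E. Lieberman, C. Hauert, and M. A. Nowak, "Evolutionary dynamics on graphs," *Nature*, vol. 433, pp. 312–316, 2005.

[3] B. Ranjbar-Sahraei, H. Bou Ammar, D. Bloembergen, K. Tuyls, and G. Weiss, "Evolution of cooperation in arbitrary complex networks," in *Proc. AAMAS*, 2014, pp. 677–684.

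[4] R. Olfati-Saber and R. M. Murray, "Consensus problems in networks of agents with switching topology and time-delays," *IEEE Trans. Automatic Control*, vol. 49, pp. 1520–1533, 2004.

[5] Y. Hatano and M. Mesbahi, "Agreement over random networks," *IEEE Trans. Automatic Control*, vol. 50, pp. 1867–1872, 2005.

[6] S. Boyd, A. Ghosh, B. Prabhakar, and D. Shah, "Randomized gossip algorithms," *IEEE Trans. Information Theory*, vol. 52, pp. 2508–2530, 2006.

[7] M. T. Hale and M. Egerstedt, "Convergence rate estimates for consensus over random graphs," arXiv:1610.06863, 2016.

[8] J. M. Hendrickx and J. N. Tsitsiklis, "Convergence of type-symmetric and cut-balanced consensus seeking systems (extended version)," arXiv:1102.2361, 2011.

[9] B. Touri and C. Langbort, "On endogenous random consensus and averaging dynamics," arXiv:1401.3217, 2014.

[10] H. Brezis, *Functional Analysis, Sobolev Spaces and Partial Differential Equations*. Springer, 2011, Chs. 8–10.

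[11] T. Yamada, "On a comparison theorem for solutions of stochastic differential equations and its applications," *J. Math. Kyoto Univ.*, vol. 13, pp. 497–512, 1973.

[12] J. M. Hendrickx and A. Olshevsky, "On symmetric continuum opinion dynamics," arXiv:1311.0355, 2013.

[13] P. J. Hammond and Y. Sun, "Joint measurability and the one-way Fubini property for a continuum of independent random variables," *Proc. Amer. Math. Soc.*, vol. 134, pp. 737–747, 2006.

[14] Y. Sun, "The exact law of large numbers via Fubini extension and characterization of insurable risks," *J. Economic Theory*, vol. 126, pp. 31–69, 2006.

[15] Y. Sun and Y. Zhang, "Individual risk and Lebesgue extension without aggregate uncertainty," *J. Economic Theory*, vol. 144, pp. 432–443, 2009.
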